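\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\def\E{\mathop{\mathbf{E}}}
\def\cG{\mathcal{G}}
\def\cR{\mathcal{R}}
\def\cJ{\mathcal{J}}
\def\cP{\mathcal{P}}
\def\osc{\operatorname{osc}}

\begin{document}

\title{Minimax Rates for Estimating the Wasserstein Metric:\\ Margin Exponents and Rough Densities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider estimating the Wasserstein-$1$ distance between two $\beta$-H\"older densities on $[0,1]^d$ from $n$ samples of each. The difficulty is governed by the set where the densities nearly coincide. Suppose they are within $t$ of each other on a set of volume $O(t^\kappa)$, where $\kappa\beta<1$. Away from the elbow, we show that the minimax rate is $n^{-(\beta+1+\kappa\beta)/(2\beta+d)}\vee n^{-1/2}$ up to a factor $C^{\log^*n}$, where $\log^*$ is the iterated logarithm. One estimator achieves this for all $\kappa$. The case $\kappa=0$ is the whole H\"older class. There, for $d\ge3$, the result shrinks the gap $\log n/\log\log n$ of Liang (2019) to $C^{\log^*n}$ for every $\beta\ge0$, including densities that are not Lipschitz or are merely bounded.
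\end{abstract}

\section{Introduction}

Let $\mu,\nu$ be probability measures on $\Omega=[0,1]^d$, observed through independent i.i.d.\ samples of sizes $m$ and $n$, and put $N=n\wedge m$. We ask how accurately the Wasserstein-$1$ distance $W(\mu,\nu)$ can be estimated over a class $\cG$ of pairs:
\begin{align}
\cR_{m,n}(\cG):=\inf_{\widetilde T_{m,n}}\sup_{(\mu,\nu)\in\cG}\E|\widetilde T_{m,n}-W(\mu,\nu)| .
\end{align}
The benchmark is the cost of learning the measures under $W$. For $\beta$-H\"older densities and $d\ge3$ this is $N^{-(\beta+1)/(2\beta+d)}$; see \citet{NWB}. The main theorem of \citet{Liang} states that, over the H\"older class,
\begin{align}\label{eq:old}
\frac{\log\log N}{\log N}\cdot N^{-\frac{\beta+1}{2\beta+d}}\precsim\cR_{m,n}\precsim N^{-\frac{\beta+1}{2\beta+d}} .
\end{align}
A later version \citep{LiangIPM} treats metrics defined by wavelet coefficients and leaves the logarithmic gap open. For arbitrary measures, \citet{NWR} prove the lower bound $(N\log N)^{-1/d}$. \citet{KW} show that it persists when $W(\mu,\nu)$ is bounded away from zero. Two questions remain. Can any logarithmic factor be gained over the plug-in rate on the H\"older class? And which pairs are responsible for the slow rate?

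We answer both. Let $\kappa$ be the exponent in the margin condition of \citet{MT}, recalled in \eqref{eq:margin} below. When $\kappa\beta<1$ and $1+\kappa\beta<d/2$, we prove
\begin{align*}
C^{-\log^*N}\cdot N^{-\frac{\beta+1+\kappa\beta}{2\beta+d}}\precsim\cR_{m,n}\precsim N^{-\frac{\beta+1+\kappa\beta}{2\beta+d}} .
\end{align*}
For $\kappa=0$ the condition is void and this sharpens \eqref{eq:old}. No estimator gains even a power of $\log\log\cdots\log N$, for any fixed number of logarithms. For $\kappa\beta>0$, estimating the metric is polynomially easier than estimating under it.

The lower bound uses two fuzzy hypotheses with matching low-order moments, as in \citet{LNS} and \citet{Liang}. Matching the moments of one coefficient at a time loses a logarithm. We match joint moments instead, using the secret sharing scheme of \citet{Shamir}; see \citet{BIVW} for the link between the two notions. The secret is then decoded by a transport problem built from H\"older densities. The upper bound rests on semiconcavity of Kantorovich potentials, which \citet{CRLVP} and \citet{MNW} used to obtain fast rates for smooth costs and for separated supports. Here that regularity is only local, and the margin controls where it fails.

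\subsection{Preliminaries}

Let $\mathsf C^\beta(M)$ be the set of functions on $\Omega$ with
\[
\max_{|\alpha|\le\lfloor\beta\rfloor}\sup|D^\alpha f|+\max_{|\alpha|=\lfloor\beta\rfloor}\sup_{x\ne y}\frac{|D^\alpha f(x)-D^\alpha f(y)|}{|x-y|^{\beta-\lfloor\beta\rfloor}}\le M .
\]
The class $\cG_{\beta,\kappa}$ consists of the pairs with densities $p_\mu,p_\nu\in\mathsf C^\beta(M)$ such that
\begin{align}\label{eq:margin}
\operatorname{vol}\{x\in\Omega:|p_\mu(x)-p_\nu(x)|\le t\}\le Bt^\kappa\qquad\text{for all }t>0 .
\end{align}
We take $B\ge1$, so $\cG_{\beta,0}$ contains all H\"older pairs. For a signed measure $\sigma$ of mass zero, put $\|\sigma\|=\sup\int f\,d\sigma$, the supremum being over $1$-Lipschitz $f$. By Kantorovich duality, $W(\mu,\nu)=\|\mu-\nu\|$.

We write $\log^*N$ for the number of times the logarithm must be applied to $N$ to reach a value at most $1$, and $\osc u=\max u-\min u$. Constants $c,C$, and those implicit in $\precsim$ and $\asymp$, depend only on $d,\beta,\kappa,M,B$.

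\section{Optimal Rates with a Margin Exponent}

\begin{theorem}[Minimax Rate]\label{thm}
Let $d\ge2$, $M>1$, and $\beta,\kappa\ge0$ with $\kappa\beta<1$. Let $B$ be at least a constant depending on $d,\beta,\kappa,M$. Put $\gamma=1+\kappa\beta$ and $N=n\wedge m\ge2$. If $2\gamma<d$, then
\begin{align}\label{eq:main}
C^{-\log^*N}\cdot N^{-\frac{\beta+\gamma}{2\beta+d}}\precsim\cR_{m,n}(\cG_{\beta,\kappa})\precsim N^{-\frac{\beta+\gamma}{2\beta+d}} .
\end{align}
If $2\gamma>d$, then $\cR_{m,n}(\cG_{\beta,\kappa})\asymp N^{-1/2}$. If $2\gamma=d$, then $N^{-1/2}\precsim\cR_{m,n}(\cG_{\beta,\kappa})\precsim N^{-1/2}\log N$.

The upper bounds are attained by an estimator that does not depend on $\kappa$ or $B$. The lower bounds hold even if the measure with the larger sample is known to be uniform.
\end{theorem}

\begin{remark}\rm
The faster rates are typical. Let $\sigma$ be any difference of densities, $\psi(x)=x_1-\frac12$ and $\kappa<1$. Then
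\[
\int_{-1}^1\int_\Omega|\sigma+t\psi|^{-\kappa}\,dx\,dt\precsim\int_\Omega|\psi|^{-\kappa}<\infty .
\]
So for almost every $t$, the difference $\sigma+t\psi$ satisfies \eqref{eq:margin} with some $B$. For instance, when $d=3$ and $\beta>1/2$, almost every such tilt of a pair that leaves the densities nonnegative has a distance estimable at rate $N^{-1/2}$. The margin does not make the measures easier to learn, because the perturbations in the usual lower bound can be added to both densities at once.

The theorem leaves open the factor $C^{\log^*N}$, the logarithm at $2\gamma=d$, and the range $\kappa\beta\ge1$. The case $d=2$, $\kappa=0$ lies at the elbow. \citet{Liang} states \eqref{eq:old} there too, but the sum over resolution levels in that proof has about $\log N$ equal terms, so it also gives $N^{-1/2}\log N$.
\end{remark}

\subsection{Proof of the Lower Bound}

By symmetry let $m\ge n$. We may assume that $n$ is large. Until the last paragraph of this subsection $2\gamma<d$, so that $d\ge3$.

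We build signed densities that carry a hidden bit and act on every sufficiently flat potential like a dipole whose sign is that bit. Many of them can be combined into a larger one that is far better hidden, at the price of a constant factor in strength. About $\log^*n$ rounds suffice.

\paragraph{Step 1: devices.}
Fix $\beta'>\beta$ with $\kappa\beta'<1$. Let $\phi$ be the probability density proportional to $\prod_i(x_i(1-x_i))^{\beta'}$ on the unit cube, extended by zero. It is $\beta$-H\"older on $\mathbb R^d$, and $\int_\Omega\phi^{-\kappa}<\infty$. A \emph{pattern} on $Q=[0,L]^d$ is a function $\sum_z\theta_z\phi(\cdot-z)$, summed over the unit cells of $Q$, with $|\theta_z|\le1$ and $\sum_z\theta_z=0$.

Let $a,b$ be the centers of the faces $x_1=0$ and $x_1=L$ of $Q$. A \emph{device} with size $L$, force $F\ge0$, slope $s\in(0,1]$ and error $\eta$ has two \emph{states} $\pm$. Each state specifies the law of a random pattern $\sigma$ together with a real \emph{offset} $\mathsf c$. Almost surely, in state $\pm$:
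\begin{itemize}
\item[(D1)] Every $1$-Lipschitz $f$ satisfies $\int f\sigma\le\mathsf c\pm F(f(b)-f(a))+\eta L^d$.
\item[(D2)] For every $s$-Lipschitz $f$ on $Q$ there is a $1$-Lipschitz $\tilde f$, equal to $f$ on $\partial Q$, with $\int\tilde f\sigma\ge\mathsf c\pm F(f(b)-f(a))-\eta L^d$.
\end{itemize}
The \emph{power} of the device is $\cP=FsL^{1-d}$.

The \emph{basic device} of size $L_0$ has coefficient $\pm1$ in a cell touching $b$, coefficient $\mp1$ in a cell touching $a$, and zero elsewhere. Put $\varepsilon=L_0^{-d}$. This device has $F=s=1$, offset zero, error $C\varepsilon$ and power $L_0\varepsilon$.

\paragraph{Step 2: secret sharing and matching moments.}
For an edge $e$ with tail $y$ and head $y'$, write $\nabla_eu=u(y')-u(y)$.

\begin{proposition}\label{prop:code}
For each integer $j\ge1$ there are a finite directed graph $(V_0,E)$ without loops, numbers $\varrho(y,y')\ge0$ for $y,y'\in V_0$, a number $R\ge1$, and laws $\Pi_\pm$ on $\{\pm1\}^E$ with the following properties. All of $|V_0|,|E|,R,\varrho$ are at most $e^{Cj^5}$. Call $u:V_0\to\mathbb R$ admissible if $u(y)-u(y')\le\varrho(y,y')$ for all $y,y'$, and put
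\[
\psi_x(t)=\max\Big\{\frac1{|E|}\sum_ex_e\nabla_eu:\ u\text{ admissible},\ \osc u\le t\Big\}.
\]
\begin{itemize}
\item[(i)] Any set of fewer than $2^j$ coordinates of $x$ has the same joint law under $\Pi_+$ and $\Pi_-$.
\item[(ii)] Admissible functions satisfy $|\nabla_eu|\le1$ on $E$.
\item[(iii)] Under $\Pi_-$, $\psi_x\le0.01$. Under $\Pi_+$, $\psi_x(t)\le t/R+0.01$ and $\psi_x(2R)\ge1$.
\end{itemize}
\end{proposition}

\begin{proof}
Let $\mathbb F$ be a field whose size $q\in[200j,400j]$ is a power of two. Let $\chi_\xi:\mathbb F\to\{\pm1\}$, $\xi\in\mathbb F$, be its additive characters. Consider the tree of words $v$ over $\mathbb F$ of length $|v|\le j$. A \emph{labelling} has $\lambda_\emptyset\in\{0,1\}$ and
\[
\lambda_{vt}=a_v+t\lambda_v\qquad(t\in\mathbb F,\ |v|<j),
\]
for some $a_v\in\mathbb F$. In a random labelling the $a_v$ are independent and uniform.

The joint law of fewer than $2^j$ leaf labels does not depend on the root label, even if the latter ranges over $\mathbb F$. Indeed, at most one child of the root has $2^{j-1}$ or more of these leaves below it. By induction the labels of the other children do not affect the law, and the label of a single child is uniform.

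Take a real vector space with one coordinate $0$ for the root and $q$ coordinates $(v,\xi)$ for each other node $v$. For labellings $\omega$ with $\omega_\emptyset=1$, define
\[
f_\omega(y)=y_0+\sum_{v\ne\emptyset}\sum_\xi\chi_\xi(\omega_v)y_{v,\xi},\qquad \varrho(y,y')=\max_\omega f_\omega(y-y')_+\le|y-y'|_1 .
\]
Put $R_i=q^{4(j+1-i)}$ and $R=R_0$. For an internal node $v$, define a box $\mathsf B_v$ of integer points as follows. If $w$ is the root, or a child of a node on the path from the root to $v$ (inclusive), the coordinates of $w$ range over $\{1,\dots,R_{|w|}\}$. All other coordinates are zero.

The edges are $(y,y+e_{w,\xi})$, where $w$ is a leaf, $\xi\in\mathbb F$, and $y$ lies in the box of the parent of $w$. Let $V_0$ be the set of their endpoints. Give such an edge the sign $\chi_\xi(\lambda_w)$, where $\lambda$ is a random labelling with root $1$ for $\Pi_+$ and root $0$ for $\Pi_-$. Then (i) and (ii) hold. The size bounds hold because each box has at most $1+jq^2$ coordinates.

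For (iii), extend an admissible $u$ to the whole space by $\min_{y'\in V_0}(u(y')+\varrho(\cdot,y'))$, and truncate to its original range. The extension obeys the same inequalities and has the same oscillation. Let $D_v$ be the vector with entries $\E[u(y+e_i)-u(y)]$, for $y$ uniform on $\mathsf B_v$. Put
\[
X_\emptyset=\lambda_\emptyset e_0,\qquad X_v=\frac1q\sum_\xi\chi_\xi(\lambda_v)e_{v,\xi}\quad(v\ne\emptyset).
\]
Orthogonality of characters gives $f_\omega(X_v)=\mathbf 1\{\omega_v=\lambda_v\}$. If $\omega_v\ne\lambda_v$, the two labellings agree on at most one child of $v$. So the integer vector $X=q^2(\frac1q\sum_tX_{vt}-X_v)$ satisfies $u(y+X)-u(y)\le q$ for every $y$.

Split $X$ into at most $2q^2$ unit steps and average over $y\in\mathsf B_v$. Each step changes $u$ by at most $1$. Each partial sum shifts the law of $y$ by at most $2q^2/q^4$ in total variation. After division by $q^2$,
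\begin{align}\label{eq:a}
\frac1q\sum_t\langle D_v,X_{vt}\rangle\le\langle D_v,X_v\rangle+\frac1q+\frac8{q^2}.
\end{align}
If $w$ is an internal child of $v$, then $\mathsf B_w$ is the product of $\mathsf B_v$ with $q^2$ new coordinates, which change $u$ by at most $q^2R_{|w|+1}$. An average of increments along a coordinate of $w$ telescopes to an average of differences divided by $R_{|w|}$. Hence
\begin{align}\label{eq:b}
|\langle D_w-D_v,X_w\rangle|\le2/q^2 .
\end{align}
The quantity $|E|^{-1}\sum_ex_e\nabla_eu$ is the average over leaves $w$ of $\langle D_{{\rm parent}(w)},X_w\rangle$. Applying \eqref{eq:a} and \eqref{eq:b} up the tree bounds it by
\[
\langle D_\emptyset,X_\emptyset\rangle+2j/q\le\lambda_\emptyset\osc(u)/R+0.01 .
\]
Finally, if $\lambda_\emptyset=1$, then $u=f_\lambda$ is admissible, has $x_e\nabla_eu=1$ on every edge, and has oscillation at most $2R$ on $V_0$.
\end{proof}

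\paragraph{Step 3: a network with two terminals.}
Next we turn the gap in (iii) into a force of fixed magnitude. Let $V=V_0\cup\{\mathsf a,\mathsf b,\mathsf m\}$. Consider functions $u$ on $V$ that are admissible on $V_0$ and satisfy
\begin{align}\label{eq:con}
u(\mathsf a)\le u(y)\le u(\mathsf m)\quad(y\in V_0),\qquad R/4\le u(\mathsf m)-u(\mathsf a)\le R/2 .
\end{align}
Write $t=u(\mathsf m)-u(\mathsf a)$ and $\tau=u(\mathsf b)-u(\mathsf a)$, and set
\begin{align}\label{eq:J}
\cJ_x(u)=\frac1{|E|}\sum_ex_e\nabla_eu-\frac t{5R}-\frac{|t-\tau-3R/8|}{10R}.
\end{align}
The function $\psi_x$ is concave and vanishes at zero. By (iii), its slope on $[R/4,R/2]$ is at least $0.3/R$ under $\Pi_+$ and at most $0.04/R$ under $\Pi_-$. For any fixed $\tau$, the best $t$ is therefore $R/2$ under $\Pi_+$ and $R/4$ under $\Pi_-$. Thus under $\Pi_\pm$,
\begin{align}\label{eq:net}
\cJ_x(u)\le c_x\pm\frac{\tau}{10R},\qquad
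c_x=\begin{cases}\psi_x(R/2)-\frac1{10}-\frac1{80}\ \ge\ \frac1{10}&\text{under }\Pi_+,\\[2pt]
\psi_x(R/4)-\frac1{20}-\frac1{80}\ \le\ 0&\text{under }\Pi_-.\end{cases}
\end{align}
For each $|\tau|\le R/8$, equality is attained by some $u$ with $|\nabla_eu|\le1$ and $\osc u\le R$.

Admissibility and \eqref{eq:con} form a feasible system of constraints of the type $u(y)-u(y')\le{\rm const}$. If $u$ violates each by at most $\delta$, then $\min_{y'}(u(y')+{\rm dist}(\cdot,y'))$ is feasible and within $|V|\delta$ of $u$. Here ${\rm dist}$ is the shortest path length in the constraint graph. The difference of the two sides of \eqref{eq:net} is $3$-Lipschitz in the sup norm.

From now on, subtract from $\cJ_x$ the sum of all violations multiplied by $3|V|$. Then \eqref{eq:net} holds for \emph{every} $u\in\mathbb R^V$, and the cases of equality above remain. Since $r_+=(r+|r|)/2$, the part of $\cJ_x$ that does not depend on $x$ is a sum of at most $S$ terms of the forms
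\begin{align}\label{eq:terms}
w\,(u(y)-u(y')),\qquad -w\,|u(y)-u(y')-r|,\qquad 0\le w\le S,\ |r|\le S .
\end{align}
Here $S=e^{Cj^5}$ also bounds $|V|,|E|,R$.

If the last term of \eqref{eq:J} is replaced by the constant $-1/80$, everything above holds without the term $\pm\tau/(10R)$. We call this the \emph{closed} network.

\paragraph{Step 4: realizing the network by bounded densities.}

\begin{proposition}\label{prop:amp}
Take a device whose size $L\ge2$ is a power of two, with $0<F\le L^d$, $s\ge1/L$, error $\eta$ and power $\cP$. For each $j\ge1$ there is a device satisfying the same conditions, with
\[
L\le L',\qquad \log L'\le C(\log L+j^5),\qquad \cP'\ge c\,\cP,\qquad \eta'\le\eta+L^{-d}.
\]
Its pattern consists of translated copies of the given device in fixed non-overlapping cubes, and a deterministic part outside them. In state $\pm$ one draws $x\sim\Pi_\pm$ and generates the copies independently given $x$. The state of each copy is a fixed sign times a fixed coordinate of $x$.

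There is also a closed version, with the same structure and the same size and error bounds, which has force zero and satisfies $\E_+\mathsf c'-\E_-\mathsf c'\ge c\,\cP L'^d$.
\end{proposition}

\begin{proof}
Let $H\asymp LS$ be a power of two. We use the lengths
\[
\Delta=L'H^{-C_1},\qquad \varpi=\Delta H^{-C_2},\qquad \ell=\varpi H^{-C_3},\qquad L'=H^{C_4},
\]
where the integers $C_1,\dots,C_4$ are chosen large in this order.

\emph{Layout.} Place equal cubes $Q_e$, $e\in E$, on a regular grid in $[L'/4,3L'/4]^d$. They are separated by corridors as wide as the cubes, and their total volume is $\mathsf V\ge cL'^d$. Cut each $Q_e$ into slabs by \emph{plates} orthogonal to $e_1$ and $\varpi$ apart, including the two end faces. Assign the plates alternately to the tail and the head of $e$.

For each absolute value term in \eqref{eq:terms}, place a \emph{spring} in the region $L'/16\le x_1\le L'/8$. This is a segment of length $\Delta$ parallel to $e_1$, whose ends are assigned to the two vertices of the term. Also draw two segments of length $\Delta$ parallel to $e_1$, running inward from the points at depth $2\ell$ behind the face centers $a,b$. Assign them to $\mathsf a,\mathsf b$.

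We join everything assigned to one vertex into a connected \emph{conductor}. Extend each head plate of $Q_e$ by a segment in direction $e_2$, and each tail plate by a segment in direction $-e_2$, staying in the nearest third of the corridor. Join each family by a spine parallel to $e_1$ that protrudes beyond $Q_e$. Give the spines and springs distinct second coordinates. From the protruding end of each spine, both ends of each spring, and the inner ends of the two terminal segments, draw a lead in direction $e_d$. Each lead stops at a height in $[0.8L',0.9L']$ reserved for its vertex. Connect the leads of each vertex within that hyperplane. Since $d\ge3$, these connections can avoid the other leads, which cross the hyperplane at isolated points.

There are $O(S)$ leads. So for large $C_1$, independently of $\varpi$, this can be drawn with different conductors at least $\Delta$ apart. The only exception is that the head and tail plates of one cube, with their extensions, are at least $\varpi$ apart. Each spring is at least $\Delta$ from everything but its two leads. We regard conductors and springs as connected subgraphs of the lattice $\ell\mathbb Z^d$.

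\emph{The random part.} Fill each slab of $Q_e$, except within $2\ell$ of its plates, with copies of the device. Give them state $x_e$ if $e_1$ points from the tail plate to the head plate, and $-x_e$ otherwise. Along a column of copies in direction $e_1$, the dipole terms of (D1) and (D2) telescope. Let
\[
G=\frac{F\,\mathsf V}{\varpi L^{d-1}},
\]
which is $F$ times the number of columns. Up to a total error $CG\ell$, each column contributes $x_eF(f(y')-f(y))$, where $y,y'$ are lattice points on its tail and head plates. Define
\[
\alpha=\frac{s\varpi}{10},\qquad F'=\frac G{10R},\qquad s'=\frac{\alpha R}{8L'} .
\]
Then $G\alpha=\cP\,\mathsf V/10$, so $\cP'=G\alpha/(80L'^d)\ge c\,\cP$. Also $F'\le L'^d$ and $1/L'\le s'\le1$.

\emph{The deterministic part.} We first use point masses. For a lattice edge $[y,y']$ and $|r|\le\ell$, choose $z$ on the edge with $|z-y'|-|z-y|=r$. Every $1$-Lipschitz $f$ satisfies
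\begin{align}\label{eq:three}
2f(z)-f(y)-f(y')\le\ell-|f(y)-f(y')-r| ,
\end{align}
with equality when $f(z)=\min\{f(y)+|z-y|,\ f(y')+|z-y'|\}$. Call $2\delta_z-\delta_y-\delta_{y'}$ a \emph{link} with shift $r$. We place the following measures.
\begin{itemize}
\item On each edge of each conductor, a link with shift zero and weight $w_0=CGS^2$.
\item On each edge of the spring of a term $-w|u(y)-u(y')-r|$, a link with shift $\alpha r\ell/\Delta$ and weight $Gw$.
\item For each linear term in \eqref{eq:terms}, masses $\pm Gw$ at lattice points of its two conductors.
\end{itemize}
Let $\mathsf c'$ be the sum of the offsets of all copies, plus $\ell$ times the total weight of the links, plus $G\alpha c_x$.

\emph{Proof of (D1).} Given $f$, let $\alpha u(v)$ be its value at a fixed lattice point of conductor $v$. Let $o$ be the largest oscillation of $f$ over the lattice points of a conductor. Set aside the offsets and errors of the copies, and the constants $\ell$ in \eqref{eq:three}. The conductor links then contribute at most $-w_0o$. By the triangle inequality along each spring, everything else contributes at most $G\alpha\cJ_x(u)+CGS^2o+CG\ell$. By \eqref{eq:net},
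\[
G\alpha\cJ_x(u)\le G\alpha c_x\pm F'(f(b)-f(a))+CG(o+\ell).
\]
The weight $w_0$ absorbs the terms in $o$. This gives (D1) with total error $\eta L'^d+CG\ell$.

\emph{Proof of (D2).} Let $f$ be $s'$-Lipschitz. Then $\tau=(f(b)-f(a))/\alpha$ satisfies $|\tau|\le R/8$. Take $u$ attaining equality in \eqref{eq:net} for this $\tau$. Define $f_0$ to be $f$ on the boundary of the cube, $f(a)+\alpha(u(v)-u(\mathsf a))$ on conductor $v$, and affine on springs.

These values oscillate by at most $C\alpha R$, which is less than $s\Delta/10$ for large $C_2$. Across the plates of one cube the slope is at most $\alpha/\varpi=s/10$. Along springs it is at most $\alpha R/\Delta$, and between the terminal segments and the boundary it is at most $Cs'$. So $f_0$ is $(s/4)$-Lipschitz, and we extend it to the cube with this constant.

For each link let $m_z=\min\{f_0(y)+|z-y|,\ f_0(y')+|z-y'|\}$, and put
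\[
f_1=\max\Big\{f_0,\ \max_z\,(m_z-|\cdot-z|)\Big\}.
\]
This function is $1$-Lipschitz. Since $m_z\le f_0(z)+5\ell/8$, the cone at $z$ lies below $f_0$ at distance $\ell$ or more from $z$. It does not exceed $f_0$ at $y$ or $y'$ either. Hence $f_1=f_0$ at all lattice points, on all copies and on the boundary, and $f_1$ gives equality in \eqref{eq:three} for every link. Finally modify $f_1$ inside each copy by (D2). The resulting $1$-Lipschitz function proves (D2), with the same total error as above.

\emph{Removing the point masses.} Since $G\le LL'^d/\varpi$, a large $C_3$ gives $CG\ell\le\frac12L^{-d}L'^d$. There are at most $H^C$ point masses, with total absolute mass at most $H^CL'^{d-1}$, where $C$ does not depend on $C_4$. Spread them one after another over unused unit cells, with profile $\phi$ and coefficients in $[-1,1]$. Counting cells shows that each mass needs to move at most $H^CL'^{1-1/d}$. For large $C_4$ this is less than $\ell$, so the masses stay inside the cube and outside the copies. Integrals of $1$-Lipschitz functions change by at most $H^CL'^{d-1/d}\le\frac12L^{-d}L'^d$. This gives the required device.

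For the closed version, use the closed network. Each coordinate of $x$ has the same law under $\Pi_+$ and $\Pi_-$, so the expected offsets of the copies agree. By \eqref{eq:net}, $\E_+\mathsf c'-\E_-\mathsf c'\ge G\alpha/10\ge c\,\cP L'^d$.
\end{proof}

\paragraph{Step 5: iteration and the two priors.}
Let $A$ be a large integer constant, and put
\[
k_*=\log^*n+1,\qquad L_0=2^{Ak_*},\qquad K_0=A\log L_0,\qquad j_*=\lceil2\log_2\log n\rceil .
\]
Starting from the basic device, apply Proposition~\ref{prop:amp} with
\[
j_i=\min\{\lfloor K_i^{1/10}\rfloor,j_*\},\qquad K_{i+1}=2^{j_i}.
\]
The first time that $j_i=j_*$, use the closed version and stop. If $K_i\ge A\log L_i$, then for large $A$
\begin{align}\label{eq:size}
d\log L_{i+1}\le C(K_i/A+K_i^{1/2})\le K_i/2 .
\end{align}
Before the last round $K_{i+1}\ge AK_i$, so this hypothesis propagates. Also $K_{i+1}^{1/20}\ge\exp(K_i^{1/20})$ before the last round, so there are at most $k_*$ rounds.

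The final size $L$ satisfies $\log L\le C^{k_*}(\log L_0+j_*^5)=o(\log n)$. The final error is at most $Ck_*\varepsilon$, and
\begin{align}\label{eq:gap}
g:=L^{-d}\big({\E}_+\mathsf c-{\E}_-\mathsf c\big)\ge c^{k_*}L_0\,\varepsilon .
\end{align}
The constants in these bounds do not depend on $A$. So for large $A$ the error is an arbitrarily small fraction of $g$.

Let $h$ be the largest number such that $1/(Lh)$ is an integer and $nh^{2\beta+d}\le c\,e^{-2K_0}$. Let $\zeta$ be the largest multiple of $Lh$ not exceeding $(\varepsilon h^\beta)^\kappa/2$. Since $L=n^{o(1)}$ and $\kappa\beta<1$,
\begin{align}\label{eq:h}
h\succsim C^{-k_*}n^{-\frac1{2\beta+d}},\qquad \zeta\asymp(\varepsilon h^\beta)^\kappa .
\end{align}
Under the prior $\pm$, tile $[0,\zeta/h]\times[0,1/h]^{d-1}$ by independent copies of the final device in state $\pm$.

To enforce the margin, group the unit cells into adjacent pairs. Add $(t,-t)$ to the two coefficients of each pair, choosing $t\in\{0,2\varepsilon,4\varepsilon\}$ so that both become at least $\varepsilon$ in absolute value. Each coefficient rules out at most one choice. The only random coefficients are those of the basic devices, which equal $\pm1$, so the choice can be made deterministically. Call the resulting function $\sigma_1$.

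Cut $[\zeta,1]\times[0,1]^{d-1}$ into two equal boxes along the first coordinate. Let $\sigma_0$ be $-\phi$ composed with the affine map onto the unit cube on the left box, and likewise $+\phi$ on the right box. Translation in direction $e_1$ shows that $(x_1-\zeta)_+$ is an optimal potential for $\sigma_0$. Define
\[
p_\mu=1,\qquad p_\nu(x)=1-c_0\big(\sigma_0(x)+h^\beta\sigma_1(x/h)\big).
\]
For a small constant $c_0$, $p_\nu$ is a density in $\mathsf C^\beta(M)$ with $p_\nu\ge1/2$. Moreover
\[
\int_\Omega|p_\mu-p_\nu|^{-\kappa}\le c_0^{-\kappa}\big(1+\zeta(\varepsilon h^\beta)^{-\kappa}\big)\int_\Omega\phi^{-\kappa}\le2c_0^{-\kappa}\int_\Omega\phi^{-\kappa}.
\]
By Markov's inequality, both priors are supported in $\cG_{\beta,\kappa}$ once $B$ exceeds this constant.

\paragraph{Step 6: total variation and conclusion.}
Suppose we observe a Poisson process of intensity $2np_\nu$. It supplies $n$ i.i.d.\ points with probability tending to one, and its restrictions to disjoint cubes are independent given $p_\nu$. We claim that for each copy of a device of level $i$, the two laws of the observation in its cube are within $e^{-K_i}$ in total variation.

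For $i=0$ the squared Hellinger distance is at most $Cnh^{2\beta+d}$, and the claim follows from the choice of $h$. Assume it at level $i$ and put $v=e^{-K_i}$. The two laws for a copy can be written as $(1-v)P_0+vP_\pm$ with a common $P_0$. So the observation at level $i+1$ can be simulated by revealing the state of each copy independently with probability $v$. By Proposition~\ref{prop:code}(i), fewer than $2^{j_i}$ revealed states have the same law under $\Pi_+$ and $\Pi_-$. By \eqref{eq:size}, the total variation distance is therefore at most
\[
(L_{i+1}^d\,v)^{2^{j_i}}\le e^{-K_{i+1}} ,
\]
as claimed. There are at most $h^{-d}\le n^2$ final copies. So the two mixtures are within $n^2e^{-\log^2n}\to0$ in total variation.

It remains to separate the values of $W$. Let $\mathsf c_1,\dots,\mathsf c_I$ be the offsets of the final copies, where $I=\zeta(Lh)^{-d}$. These copies have force zero. Use (D1) for an upper bound on $W$. For a lower bound, take the potential $(x_1-\zeta)_+$ and modify it inside each copy by (D2) with $f=0$. The adjustment of coefficients costs $O(\varepsilon)$ per cell. Thus
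\[
\Big|W(\mu,\nu)-c_0\|\sigma_0\|-c_0\zeta h^{\beta+1}\cdot\frac1I\sum_{i=1}^I\frac{\mathsf c_i}{L^d}\Big|\le c_0\zeta h^{\beta+1}\cdot Ck_*\varepsilon .
\]
The offsets are i.i.d., and $|\mathsf c_i|\le CL^{d+1}$ by (D1) and (D2). Since $I\ge(Lh)^{1-d}$ is at least a power of $n$, the average above has standard deviation $O(L/\sqrt I)=o(g)$.

Put $\Gamma=c_0\zeta h^{\beta+1}g$. With probability tending to one, $W$ lies within $\Gamma/4$ of a number that depends only on the prior, and the two numbers differ by $\Gamma$. An estimator with error below $\Gamma/4$ would distinguish the mixtures. By Le Cam's inequality, \eqref{eq:gap} and \eqref{eq:h},
\[
\cR_{m,n}(\cG_{\beta,\kappa})\succsim\Gamma\succsim C^{-\log^*n}\,n^{-\frac{\beta+1+\kappa\beta}{2\beta+d}} .
\]

Finally, in any dimension take $\zeta=0$, $p_\mu=1$ and $p_\nu=1-t\sigma_0$, with $t=c_0$ or $t=c_0+cn^{-1/2}$. Both pairs lie in $\cG_{\beta,\kappa}$. For small $c$ their sample laws are within $1/2$ in total variation, and their distances $t\|\sigma_0\|$ differ by order $n^{-1/2}$. Hence $\cR_{m,n}\succsim n^{-1/2}$ in all cases.

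\subsection{Proof of the Upper Bound}

Let $P_j$ be the $L^2$ projection onto functions that are polynomials of degree at most $\lfloor\beta\rfloor+1$ on each dyadic cube of side $2^{-j}$. Choose $h=2^{-J}\asymp N^{-1/(2\beta+d)}$. With $\widehat\mu_m,\widehat\nu_n$ the empirical measures, define
\[
\widehat\sigma=P_J(\widehat\mu_m-\widehat\nu_n),\qquad \widetilde T_{m,n}=\|\widehat\sigma\| .
\]
This is the plug-in estimator of \citet{Liang} in a piecewise polynomial basis. Put $\sigma=p_\mu-p_\nu$ and $e=\widehat\sigma-\sigma$. Let $f$ and $\widehat f$ be optimal potentials for $\sigma$ and $\widehat\sigma$ that vanish at the origin. Then
\begin{align}\label{eq:sand}
\int fe\le\widetilde T_{m,n}-W(\mu,\nu)\le\int\widehat fe .
\end{align}
We show that both potentials are smoother than Lipschitz on most of $\Omega$.

\begin{proposition}\label{prop:count}
The number $\mathcal N(r)$ of dyadic cubes of side $r$ on which $\inf|\sigma|\le r^\beta$ is at most $Cr^{\kappa\beta-d}$.
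\end{proposition}

\begin{proof}
For a nonzero polynomial of bounded degree, the $\delta$-neighborhood of its zero set has volume $O(\delta)$ within a fixed ball \citep{Wongkew}. So if a cube is cut into $A^d$ equal closed subcubes, the zero set meets at most $C_0A^{d-1}$ of them, with $C_0$ depending only on $d$ and the degree. By compactness of the set of normalized polynomials, there is $\epsilon_A>0$ such that the same bound holds for $\{|\mathsf p|\le\epsilon_A\sup|\mathsf p|\}$, for every such polynomial $\mathsf p$.

Let $A$ be a power of two. A cube counted by $\mathcal N(r)$ lies in a cube $Q$ counted by $\mathcal N(Ar)$. On $Q$, $\sigma$ is within $C(Ar)^\beta$ of a Taylor polynomial $\mathsf p$. If $\epsilon_A\sup_Q|\mathsf p|\ge(C+1)(Ar)^\beta$, then $Q$ contains at most $C_0A^{d-1}$ counted cubes. Otherwise $|\sigma|\le C_Ar^\beta$ throughout $Q$, and \eqref{eq:margin} bounds the number of such $Q$. Hence
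\[
\mathcal N(r)\le C_0A^{d-1}\mathcal N(Ar)+C_Ar^{\kappa\beta-d}.
\]
Since $\kappa\beta<1$, we can choose $A$ with $C_0A^{\kappa\beta-1}\le1/2$. The claim follows by induction.
\end{proof}

For a dyadic cube $I$ of side $r=2^{-j}$, let $\omega_I(g)$ be the $L^1(I)$ distance from $g$ to the affine functions. Put $Z_I=\sup_I|P_{j+1}e|$ if $j<J$, and $Z_I=\sup_I|e|$ if $j=J$. The densities are bounded and $Nh^d\succsim1$. So Rosenthal's inequality, together with the bias bound $|P_J\sigma-\sigma|\precsim h^\beta$, gives for every fixed $p\ge2$
\begin{align}\label{eq:mom}
(\E Z_I^p)^{1/p}\le C_p\,z_r,\qquad z_r:=(Nr^d)^{-1/2},\qquad z_h\asymp h^\beta .
\end{align}
For $g\in\{f,\widehat f\}$, write
\[
\int ge=\int g\,P_0e+\sum_{j<J}\int(g-P_jg)\,P_{j+1}e+\int(g-P_Jg)\,e .
\]
The projections are bounded on $L^1$ of each cube and reproduce affine functions. Hence
\begin{align}\label{eq:dec}
\E\Big|\int ge\Big|\precsim N^{-1/2}+\sum_{j=0}^J\E\sum_{I:\ {\rm side}\ 2^{-j}}\omega_I(g)Z_I .
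\end{align}
The Lipschitz property always gives $\omega_I(g)\precsim r^{d+1}$.

Call a dyadic cube $Q$ of side $R$ \emph{good} if $\inf_{3Q\cap\Omega}|\sigma|>R^\beta$, and \emph{bad} otherwise. If $\kappa\beta=0$, declare all cubes bad. By Proposition~\ref{prop:count}, the bad cubes of side $R$ have total volume $O(R^{\kappa\beta})$. So do the maximal good cubes of side $R$, because their parents are bad. In particular, bad cubes contribute $O(r^{1+\kappa\beta}z_r)$ to level $j$ of \eqref{eq:dec}.

Now let $Q$ be a maximal good cube of side $R\ge r$. Here $\beta>0$, so $\sigma$ is continuous and has one sign on $3Q\cap\Omega$, say positive. Let $\mathcal E_Q$ be the event that $\sup_{3Q\cap\Omega}|e|\ge R^\beta$. By \eqref{eq:mom} with $p$ large,
\[
\mathbf P(\mathcal E_Q)\precsim(R/h)^d(h/R)^{\beta p}\le(h/R)^2 .
\]
By Cauchy--Schwarz, the cubes $I\subset Q$ of side $r$ contribute $O(rz_rR^d\cdot h/R)$ on this event.

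Off $\mathcal E_Q$, both $\sigma$ and $\widehat\sigma$ are positive on $3Q\cap\Omega$. An optimal coupling of the positive and negative parts of either one must send almost every $x\in Q$ out of $3Q$. By complementary slackness and continuity, both potentials satisfy
\[
g(x)=\inf_{y\in\Omega\setminus3Q}\{g(y)+|x-y|\},\qquad x\in Q .
\]
Thus $g(x)-|x|^2/(2R)$ is concave on $Q$. Since $|\nabla g|\le1$, the Hessian $D^2g$ is a measure of total variation $O(R^{d-1})$ in the interior of $Q$. Two applications of Poincar\'e's inequality on each $I$ give
\[
\sum_{I\subset Q}\omega_I(g)\precsim r^2R^{d-1}.
\]
Also $\E\max_{I\subset Q}Z_I\precsim(R/r)^{d/p}z_r$ by \eqref{eq:mom}. Altogether $Q$ contributes $O\big(rz_rR^d(r/R)^{1-d/p}\big)$.

Choose $p$ so large that $1-d/p>\kappa\beta$. Summing over the maximal good cubes and adding the bad ones bounds level $j$ of \eqref{eq:dec} by a constant times
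\[
rz_r\sum_{R\ge r\ {\rm dyadic}}R^{\kappa\beta}(r/R)^{1-d/p}\precsim r^{\gamma}z_r .
\]
With \eqref{eq:sand} we conclude that
\[
\E|\widetilde T_{m,n}-W(\mu,\nu)|\precsim\frac1{\sqrt N}\sum_{j=0}^J2^{j(d/2-\gamma)} .
\]
This is of order $N^{-(\beta+\gamma)/(2\beta+d)}$ if $2\gamma<d$, at most of order $N^{-1/2}\log N$ if $2\gamma=d$, and of order $N^{-1/2}$ if $2\gamma>d$. The proof of Theorem~\ref{thm} is complete.

\end{document}
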